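\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K_d}
\newcommand{\N}{\mathsf N}
\newcommand{\dH}{\mathsf d_{\mathsf H}}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Random Polytopes between the Nikodym and the Hausdorff Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex hull of $n$ uniform points in a convex body $K\subseteq\R^d$ converges fastest for polytopes if the error is measured by volume, and slowest for polytopes if it is measured by the Hausdorff distance. We determine where this reversal takes place. The two errors are the endpoints $p=0$ and $p=\infty$ of the scale of $p$-th moments of the distance from a new sample point to the hull. We prove that the $d$-th moment is of order $n^{-2}$ for every convex body. In the norm with unit ball $K-K$, its $d$-th root equals $n^{-2/d}$ up to absolute constants, for all $n$, $d$ and $K$. We also give the order of every other moment, for every body, as an integral of a power of the widths of its caps. It follows that polytopes are the most favorable bodies for $0<p<d$ and the least favorable for $p>d$, and that the opposite holds for smooth bodies. We show that the missing volume and the Hausdorff error satisfy an uncertainty principle. Finally, we characterize the functions of $p$ that occur as exponents of convergence. In particular, the possible pairs of Nikodym and Hausdorff exponents form an explicit triangle.
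\end{abstract}

\section{Introduction}

Let $\hat K_n$ be the convex hull of $n$ independent uniform points in a convex body $K\subseteq\R^d$. Since the work of R\'enyi and Sulanke \cite{RS} and of Efron \cite{Efron}, its accuracy has mostly been measured by the missing volume, that is, in the Nikodym metric. B\'ar\'any and Larman \cite{BL} showed that the expected missing volume has the order of the volume of the wet part, the union of the caps of $K$ of relative volume $1/n$. This order is smallest for polytopes, where it is $(\ln n)^{d-1}/n$, and largest for smooth bodies, where it is $n^{-2/(d+1)}$ \cite{Groemer,BL}. Wet parts of log-concave measures are studied in the recent works \cite{GP,Pafis}.

Other measures of accuracy rank convex bodies in the opposite order. Schneider \cite{Schneider87} proved that the expected deficit of the mean width lies between the order $n^{-2/(d+1)}$ of smooth bodies and the order $n^{-1/d}$ of polytopes. For the Hausdorff distance, the corresponding orders are $((\ln n)/n)^{2/(d+1)}$ and $n^{-1/d}$ \cite{Barany89}. Almost sure bounds are given in \cite{DW}, and finer results in the plane in \cite{BHB,PSSW}. Brunel \cite{Brunel} proved uniform deviation inequalities and minimax lower bounds in the Hausdorff metric. He singled out as surprising the fact that the best and the worst supports are exchanged when one passes from one metric to the other.

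This raises the question of where the exchange occurs. Let $X_{n+1}$ be one more uniform point, and consider its distance to $\hat K_n$. Given the first $n$ points, the probability that this distance is positive is the relative missing volume, and its essential supremum is the Hausdorff error. Its moments therefore connect the two metrics. The rates of smooth bodies and of polytopes must cross at some order, but there is no obvious reason for any other body to cross them at the same place. We show that all convex bodies do, at the order $d$, and we then describe all the ways in which a body can behave on both sides of this point. To our knowledge, these moments have not been studied for general convex bodies, nor has the joint range of the Nikodym and Hausdorff rates.

The closest earlier results concern deterministic approximation. Nasz\'odi, Nazarov and Ryabogin \cite{NNR} used the reverse Santal\'o inequality to show that a cap of small volume comes with a large set of normal directions. Arya, Arya, da Fonseca and Mount \cite{AAFM} (see also \cite{AFM}) established a reciprocity between the caps of a body and those of its polar. They deduced that a well-rounded body has $O(\min(\eps/v,v/\eps^d))$ essentially distinct caps of width about $\eps$ and volume about $v$. We borrow from these works the idea of applying volume product inequalities locally. What we need in addition is a two-sided estimate that treats all widths at once, with no logarithmic loss. We obtain it by double counting, without cap coverings.

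\section{Notation, outline and contributions}

We let $d\geq2$ and write $\K$ for the class of convex bodies in $\R^d$. Lebesgue measure is denoted by $|\cdot|$, the volume of the Euclidean unit ball by $\kappa_d$, the uniform probability measure on the unit sphere by $\sigma$, and the Euclidean Hausdorff distance by $\dH$. The support function of a compact convex set $A$ is $h_A$, and its polar is $A^\circ=\{h_A\leq1\}$.

If $A\in\K$ is symmetric about the origin, then $2^{-d}\kappa_d^2\leq|A||A^\circ|\leq\kappa_d^2$. These are the inequalities of Kuperberg \cite{Kuperberg} and of Blaschke and Santal\'o. For all $A\in\K$, the Brunn--Minkowski and Rogers--Shephard inequalities give $2^d|A|\leq|A-A|\leq4^d|A|$ (see \cite{SchneiderBook}). Hence,
\begin{equation}\label{mahler}
8^{-d}\kappa_d^2\leq|A|\,|(A-A)^\circ|\leq2^{-d}\kappa_d^2,\qquad A\in\K.
\end{equation}

Given $K\in\K$, we set $D=K-K$ and $w_K(y)=h_D(y)=h_K(y)+h_K(-y)$, and we let $\nu$ be the uniform probability measure on $D^\circ$. For a nonempty compact convex set $L\subseteq K$ and $p\geq0$, define
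$$\rho_K(x,L)=\min\{t\geq0:x\in L+tD\},\qquad \N_p(K,L)=\frac1{|K|}\int_{K\setminus L}\rho_K(x,L)^p\diff x.$$
These quantities are affine invariant. The number $\N_0$ is the relative missing volume, and $\N_p^{1/p}$ tends, as $p\to\infty$, to the Hausdorff distance for the norm with unit ball $D$. If $K$ lies in the unit ball and contains a ball of radius $r$, then the Euclidean distance from $x$ to $L$ is between $2r\rho_K(x,L)$ and $2\rho_K(x,L)$. All the rates below therefore hold for the Euclidean distance as well.

Let $X_1,X_2,\ldots$ be i.i.d.\ uniform points in $K$ and let $\hat K_n$ be the convex hull of $X_1,\ldots,X_n$. We study
$$R_p(K,n)=\E\big[\N_p(K,\hat K_n)\big],$$
which equals $\E[\rho_K(X_{n+1},\hat K_n)^p]$ when $p>0$.

For $y\neq0$ and $t\geq0$, let $C_K(y,t)=\{x\in K:\langle x,y\rangle\geq h_K(y)-t\}$. The relative width of this cap is $t/w_K(y)$, and an apex is any point of $C_K(y,0)$. For $0<t\leq t'\leq w_K(y)$,
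\begin{equation}\label{caps}
\frac{t'}{dt}\leq\frac{|C_K(y,t')|}{|C_K(y,t)|}\leq\Big(\frac{t'}t\Big)^d.
\end{equation}
The upper bound follows from a homothety centered at an apex. For the lower bound, note that the larger cap contains a double cone, of the same width as itself, over the largest section of the smaller cap orthogonal to $y$. For $v\in(0,1]$, we let $\eps_v(y)\in(0,1]$ be the relative width of the cap with direction $y$ and volume $v|K|$. By \eqref{caps}, for $0<v\leq v'\leq1$,
\begin{equation}\label{regular}
\Big(\frac{v'}v\Big)^{1/d}\leq\frac{\eps_{v'}}{\eps_v}\leq\frac{dv'}v,\qquad\text{and in particular}\qquad\frac vd\leq\eps_v\leq v^{1/d}.
\end{equation}
Unless stated otherwise, the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend on $d$ and $p$ only.

In Section \ref{Sec:Main}, we first estimate the volume of a union of caps by an integral over their directions (Theorem \ref{Thm:Caps}). We deduce our main result, which is that $R_d(K,n)$ has the same order for all convex bodies (Theorem \ref{Thm:Critical}), together with an uncertainty principle for the two metrics. We then find the order of $R_p(K,n)$ for all $p$ and $K$ (Theorem \ref{Thm:Formula}) and identify extremal bodies. In Section \ref{Sec:Rates}, we determine which exponents of convergence can occur (Theorem \ref{Thm:Profiles}). We make no attempt to optimize the numerical constants.

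\section{Distance from a new point to the random polytope}\label{Sec:Main}

\subsection{Volume of a union of caps}

Let $K\in\K$ and let $\delta$ be a continuous and positively homogeneous function on $\R^d\setminus\{0\}$ with $0\leq\delta\leq w_K$. It defines in each direction a cap, a half cap and an open halfspace:
$$C(y)=C_K(y,\delta(y)),\qquad C'(y)=C_K(y,\delta(y)/2),\qquad H(y)=\{x:\langle x,y\rangle>h_K(y)-\delta(y)\}.$$
We write $V(y)=|C(y)|/|K|$ and $\eps(y)=\delta(y)/w_K(y)$. All these objects depend only on the direction of $y$. We require that no cap lie strictly inside another one.

\begin{assumption}\label{Assump}
For all nonzero $y$ and $y'$, the cap $C(y)$ is not contained in $H(y')$.
\end{assumption}

We will use two such families. The first is $\delta=h_K-h_L$, where $L\subseteq K$ is nonempty, compact and convex. Here $C(y)$ meets $L$ and $H(y')$ does not. The second is $\delta=\eps_vw_K$, for a fixed $v$. Here $C(y)$ has volume $v|K|$, while any compact subset of $K\cap H(y')$ has smaller volume.

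For $t\geq0$, set
$$U(t)=\frac1{|K|}\Big|K\cap\bigcup_{\eps(y)>t}H(y)\Big|,\qquad U'(t)=\frac1{|K|}\Big|\bigcup_{\eps(y)>t}C'(y)\Big|,\qquad\Psi(t)=\int_{\{\eps>t\}}\frac{V^2}{\eps^d}\diff\nu.$$

\begin{theorem}\label{Thm:Caps}
Let Assumption \ref{Assump} hold. For all $t\geq0$,
$$32^{-d}\,\Psi(t)\leq U'(t)\leq U(t)\leq320^d\,\Psi(t/5).$$
The first inequality remains true if the condition $\eps>t$ is replaced with $0<\eps\leq t$ in the definitions of $\Psi$ and $U'$.
\end{theorem}

\begin{proof}
The second inequality is clear. Let $Y_t=\{y\neq0:\delta(y)\leq1,\ \eps(y)>t\}$. Since $D^\circ=\{w_K\leq1\}$, integration in polar coordinates gives
\begin{equation}\label{polar}
\int_{Y_t}|C(y)|^2\diff y=\kappa_d|K|^2\int_{\{\eps>t\}}\frac{V^2}{\delta^d}\diff\sigma=|K|^2|D^\circ|\,\Psi(t).
\end{equation}

\emph{Step 1: $\Psi(t)\leq32^dU'(t)$.} Let $M(x)=(K-x)\cap(x-K)$ be the Macbeath region at $x$, translated to the origin. For every convex body $A$, Fubini's theorem gives the classical identity $\int_A|A\cap(2x-A)|\diff x=2^{-d}|A|^2$ (cf.\ \cite{Stein}). We apply it to $A=C'(y)$ and use $|C(y)|\leq2^d|C'(y)|$, to get
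$$|C(y)|^2\leq8^d\int_{C'(y)}|M(x)|\diff x.$$
If $y\in Y_t$ and $x\in C'(y)$, then $h_{M(x)}(y)\leq h_K(y)-\langle x,y\rangle\leq1/2$, that is, $y\in\frac12M(x)^\circ$. Moreover, $|M(x)||M(x)^\circ|\leq\kappa_d^2$ for all interior points $x$ of $K$. Integrating over $Y_t$ and exchanging the integrals yields
$$|K|^2|D^\circ|\,\Psi(t)\leq4^d\kappa_d^2|K|\,U'(t),$$
and we conclude by \eqref{mahler}. This argument applies to any Borel set of directions on which $\eps>0$, which proves the last sentence of the theorem.

\emph{Step 2: $U(t)\leq2^dU'(t)$.} We use a cell decomposition, in the spirit of Kneser's argument for parallel sets \cite{Kneser}. Since the halfspaces are open, it is enough to treat finitely many distinct vectors $y_1,\ldots,y_N$. Let $a_i$ be an apex of $C(y_i)$, let $\phi_i(x)=\langle x,y_i\rangle-h_K(y_i)+\delta(y_i)$ and let
$$A_i=\{x\in K:\phi_i(x)>0\text{ and }\phi_i(x)>\phi_j(x)\text{ for all }j\neq i\}.$$
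These sets partition $K\cap\bigcup_iH(y_i)$ up to a null set, and $\frac12(A_i+a_i)\subseteq C'(y_i)$. If $x\in A_i$ and $x'\in A_j$ with $i\neq j$, then
$$\langle x-x',y_i-y_j\rangle>0\qquad\text{and}\qquad\langle a_i-a_j,y_i-y_j\rangle\geq0,$$
so $x+a_i\neq x'+a_j$. Thus the sets $\frac12(A_i+a_i)$ are disjoint, and $|\bigcup_iC'(y_i)|\geq2^{-d}\sum_i|A_i|$.

\emph{Step 3: $U'(t)\leq160^d\Psi(t/5)$.} Let $x\in C'(y_0)$, where $\eps(y_0)>t$, and normalize $y_0$ so that $\delta(y_0)=1$. Write $C=C(y_0)$ and $Z=(C-C)^\circ$, and let $y=y_0+\zeta/4$ with $\zeta\in Z$. We claim that $y\neq0$ and that
\begin{equation}\label{claim}
x\in C(y),\qquad|C(y)|\geq5^{-d}|C|,\qquad y/2\in Y_{t/5}.
\end{equation}
The cap $C$ contains a translate of $\eps(y_0)K$, so $w_K(\zeta)\leq1/\eps(y_0)=w_K(y_0)$. Hence $y\neq0$ and $w_K(y)\leq\frac54w_K(y_0)$.

For $z\in K$, put $s(z)=\langle x-z,y_0\rangle$ and $s'(z)=\langle x-z,y\rangle$. Then $s\geq-1/2$, and
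$$C=\{s\leq s_0\}\ \text{ with }s_0=1+\min_Ks\in[\tfrac12,1],\qquad C(y)=\{s'\leq s_1\}\ \text{ with }s_1=\delta(y)+\min_Ks'.$$
If $z\in C$, then $|s'(z)-s(z)|\leq1/4$, by definition of $Z$. If $s(z)\geq s_0$, then $x+\frac{s_0}{s(z)}(z-x)\in C$, so $|s'(z)-s(z)|\leq s(z)/(4s_0)$. It follows that
$$-\tfrac34\leq s'\leq s_0+\tfrac14\ \text{ on }C,\qquad s'\geq s_0-\tfrac14\ \text{ on }\{s\geq s_0\}.$$
If $s_1>s_0+1/4$, we would have $C\subseteq H(y)$. If $s_1<s_0-1/4$, we would have $C(y)\subseteq H(y_0)$. Assumption \ref{Assump} excludes both, so $1/4\leq s_1\leq5/4$. Since $s'(x)=0$ and $s'\leq5/4$ on $C$, we get $x+\frac15(C-x)\subseteq C(y)$. Since $-3/4\leq\min_Ks'\leq0$, we get $1/4\leq\delta(y)\leq2$, and thus $\eps(y)\geq\eps(y_0)/5$. This proves \eqref{claim}.

As $\zeta$ ranges over $Z$, the vector $y/2$ ranges over a set of volume $8^{-d}|Z|$. By \eqref{claim} and \eqref{mahler},
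$$\int_{Y_{t/5}}\mathbf 1_{x\in C(y)}|C(y)|\diff y\geq40^{-d}|C||Z|\geq320^{-d}\kappa_d^2.$$
Integrating in $x$ and using \eqref{polar}, we obtain $|K||D^\circ|\Psi(t/5)\geq320^{-d}\kappa_d^2U'(t)$. One more application of \eqref{mahler} completes Step 3.
\end{proof}

\begin{corollary}\label{Cor:Det}
Let $L\subseteq K$ be nonempty, compact and convex, and let $\delta=h_K-h_L$. For $p\geq0$, set $J_p=\int_{\{\eps>0\}}V^2\eps^{p-d}\diff\nu$. Then,
$$32^{-d}2^{-p}J_p\leq\N_p(K,L)\leq320^d5^pJ_p.$$
\end{corollary}

\begin{proof}
We have $\rho_K(x,L)>t$ if and only if $\langle x,y\rangle-h_L(y)>tw_K(y)$ for some $y$. Therefore,
$$U'(2t)\leq\frac{|\{x\in K:\rho_K(x,L)>t\}|}{|K|}\leq U(t).$$
Apply Theorem \ref{Thm:Caps}. For $p=0$, take $t=0$. For $p>0$, integrate against $pt^{p-1}\diff t$ and note that $\int_0^\infty pt^{p-1}\Psi(t)\diff t=J_p$.
\end{proof}

\subsection{The critical moment}

We now take $L=\hat K_n$. For a fixed $y$, the number $V(y)$ is the minimum of $n$ independent uniform variables on $[0,1]$, so
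\begin{equation}\label{beta}
\PP[V(y)\geq v]=(1-v)^n,\qquad0\leq v\leq1,
\end{equation}
whatever $K$ and $y$ are. The shape of $K$ enters $\E[J_p]$ only because of the factor $\eps^{p-d}$, which disappears when $p=d$.

\begin{theorem}\label{Thm:Critical}
For all $d\geq2$, $K\in\K$ and $n\geq1$,
$$\frac{2\cdot64^{-d}}{(n+1)(n+2)}\leq\E\big[\rho_K(X_{n+1},\hat K_n)^d\big]\leq\frac{2\cdot1600^d}{(n+1)(n+2)}.$$
Moreover, for all $x>0$,
$$\PP\big[n^2\N_d(K,\hat K_n)\geq1600^dx^2\big]\leq3e^{-x/2}\qquad\text{and}\qquad\PP\big[n^2\N_d(K,\hat K_n)\leq64^{-d}x^2\big]\leq3x.$$
\end{theorem}

\begin{proof}
By Corollary \ref{Cor:Det}, $64^{-d}J_d\leq\N_d\leq1600^dJ_d$, where $J_d=\int V^2\diff\nu$. By \eqref{beta}, the expectation of $J_d$ is $2/((n+1)(n+2))$.

The function $z\mapsto\cosh(\sqrt z/2)$ is convex and increasing, and $nV(y)$ is stochastically smaller than a standard exponential variable. Jensen's inequality gives $\E[\cosh(n\sqrt{J_d}/2)]\leq4/3$, so $\PP[n^2J_d\geq x^2]\leq\frac83e^{-x/2}$.

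If $n^2J_d\leq x^2$, then $\nu(nV\leq\sqrt2x)\geq1/2$. The expectation of $\nu(nV\leq\sqrt2x)$ is at most $\sqrt2x$, and Markov's inequality gives the last bound.
\end{proof}

Thus the $L^d$ norm of $\rho_K(X_{n+1},\hat K_n)$ is between $cn^{-2/d}$ and $Cn^{-2/d}$, with absolute constants $c,C>0$. No smoothness is needed, and $n$ need not be large compared with $d$.

The case $p=0$ of Corollary \ref{Cor:Det} shows that a body cannot be favorable for both metrics. Let $\|\cdot\|_1$ be the norm of $L^1(\sigma)$. Then $\|h_K-h_{\hat K_n}\|_1$ is half the deficit of the mean width, and it is at most $\dH(K,\hat K_n)$.

\begin{corollary}\label{Cor:Uncertainty}
For all $K\in\K$ and $n\geq1$,
$$\E\big[|K\setminus\hat K_n|\big]\;\E\big[\|h_K-h_{\hat K_n}\|_1\big]^d\geq\frac{|K|^2}{8\cdot32^d\,\kappa_d\,n^2}.$$
The same inequality holds with $\dH(K,\hat K_n)$ in place of $\|h_K-h_{\hat K_n}\|_1$.
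\end{corollary}

\begin{proof}
By \eqref{polar}, \eqref{mahler} and Corollary \ref{Cor:Det},
$$\int V^2\delta^{-d}\diff\sigma=\frac{|D^\circ|}{\kappa_d}J_0\leq16^d\kappa_d\frac{|K\setminus\hat K_n|}{|K|^2}.$$
Since $\PP[V(y)\geq1/(2n)]\geq1/2$, H\"older's inequality yields
$$2^{-d-3}n^{-2}\leq\Big(\E\int V^{\frac2{d+1}}\diff\sigma\Big)^{d+1}\leq\Big(\E\int V^2\delta^{-d}\diff\sigma\Big)\Big(\E\int\delta\diff\sigma\Big)^d.$$
The corollary follows from these two inequalities.
\end{proof}

\subsection{Moments of other orders}

\begin{theorem}\label{Thm:Formula}
For all $p\geq0$, $K\in\K$ and $n\geq1$,
$$R_p(K,n)\asymp\frac1{n^2}\int\eps_{1/n}(y)^{p-d}\diff\nu(y).$$
\end{theorem}

\begin{proof}
Let $G_p(v)=v^2\int\eps_v^{p-d}\diff\nu$. By Corollary \ref{Cor:Det} and Fubini's theorem, $R_p(K,n)\asymp\E[G_p(W)]$, where $W$ has the distribution \eqref{beta}. We must compare this with $G_p(1/n)$.

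By \eqref{regular}, $G_p(v)\gtrsim G_p(1/n)$ for $v\in[1/(2n),1/n]$. This interval has probability at least $1/2-1/e$, which proves the lower bound.

For $v\geq1/n$, \eqref{regular} gives $G_p(v)\lesssim(nv)^{p+2}G_p(1/n)$, and $\E[(nW)^{p+2}]\leq\Gamma(p+3)$. For $v\leq1/n$, let $U_v$ and $\Psi_v$ be the functions associated with the family $\delta=\eps_vw_K$. Clearly $U_v\leq U_{1/n}$, so Theorem \ref{Thm:Caps} gives $\Psi_v(t)\lesssim\Psi_{1/n}(t/5)$. Taking $t=0$, or integrating against $pt^{p-1}\diff t$, we get $G_p(v)\lesssim G_p(1/n)$. The upper bound follows.
\end{proof}

This formula explains the reversal. The missing volume is governed by the moment of order $-d$ of the widths $\eps_{1/n}$, whereas the mean width and the Hausdorff distance are governed by their large values. Among caps of a given volume, wide ones are therefore favorable for $p<d$ and unfavorable for $p>d$.

\begin{corollary}\label{Cor:Reversal}
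For all $K\in\K$ and $n\geq1$,
\begin{align*}
n^{-1-\frac pd}&\lesssim R_p(K,n)\lesssim n^{-\frac{2(p+1)}{d+1}}&&\text{if }0\leq p\leq d,\\
n^{-\frac{2(p+1)}{d+1}}&\lesssim R_p(K,n)\lesssim n^{-1-\frac pd}&&\text{if }p\geq d.
\end{align*}
\end{corollary}

\begin{proof}
The two bounds by $n^{-1-p/d}$ follow from Theorem \ref{Thm:Formula} and $\eps_{1/n}\leq n^{-1/d}$.

For the others, place the centroid of $K$ at the origin, so that $w_K\leq(d+1)h_K$ (see \cite{SchneiderBook}). If $t<1/(d+1)$, the caps of relative width at most $t$ avoid the interior of $(1-(d+1)t)K$. So, for all $t>0$, their union has volume at most $d(d+1)t|K|$. The last sentence of Theorem \ref{Thm:Caps} then gives
\begin{equation}\label{weak}
\nu(\eps_{1/n}\leq t)\lesssim n^2t^{d+1},\qquad t>0.
\end{equation}
Thus the function $n^{2/(d+1)}\eps_{1/n}$ has a median bounded from below, and its moments of orders in $[-d,0]$ are bounded from above. We conclude by Theorem \ref{Thm:Formula}.
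\end{proof}

\subsection{Special cases}

We check that both rates in Corollary \ref{Cor:Reversal} are attained. In particular, $p=d$ is the only order at which the rate does not depend on the body. In this subsection, constants may also depend on $K$.

\paragraph{Convex bodies with a rolling ball.}
Assume that, for some $r>0$, each boundary point of $K$ belongs to a Euclidean ball of radius $r$ contained in $K$.

\begin{proposition}
For all $p\geq0$, $R_p(K,n)\asymp n^{-2(p+1)/(d+1)}$.
\end{proposition}

\begin{proof}
A cap of Euclidean width $t\leq r$ contains a cap of the same width of a ball of radius $r$, so its volume is $\gtrsim t^{(d+1)/2}$. Hence $\eps_{1/n}\lesssim n^{-2/(d+1)}$. By Theorem \ref{Thm:Formula}, this gives the lower bound for $p\leq d$ and the upper bound for $p\geq d$. The opposite bounds are in Corollary \ref{Cor:Reversal}.
\end{proof}

\paragraph{Polytopes.}
Let $K$ be a polytope. The factor $(\ln n)^{d-1}$ of the missing volume disappears as soon as $p$ is positive.

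\begin{proposition}
For all $p>0$, $R_p(K,n)\asymp n^{-1-p/d}$.
\end{proposition}

\begin{proof}
Divide the tangent cone at each vertex of $K$ into simplicial cones. For a unit vector $u$, let $\varphi(u)$ be the sum, over all these cones, of $|\det(e_1,\ldots,e_d)|/\prod_i|\langle e_i,u\rangle|$, where $e_1,\ldots,e_d$ generate the cone. For almost all $u$, $\varphi(u)$ is finite and $|C_K(u,t)|\leq\varphi(u)t^d$ for all $t$. Hence $\eps_{1/n}(u)\gtrsim(n\varphi(u))^{-1/d}$, which gives the lower bound for $p\geq d$.

For $0\leq s<1$, the homogeneous function $\prod_i|\langle e_i,\cdot\rangle|^{-s}$ is locally integrable on $\R^d$, so it is integrable on the sphere. Therefore $\int\varphi^{1-p/d}\diff\sigma<\infty$ when $0<p\leq d$, which gives the upper bound in this range. The opposite bounds are again in Corollary \ref{Cor:Reversal}.
\end{proof}

\section{Attainable rates of convergence}\label{Sec:Rates}

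We say that $K$ has \emph{profile} $\tau:[0,\infty)\to\R$ if $R_p(K,n)=n^{-\tau(p)+o(1)}$ as $n\to\infty$, for each $p\geq0$. Not every body has a profile, since the missing volume can oscillate between its extreme orders \cite{BL}. Consider the triangle
$$\mathcal T=\{(a,b)\in\R^2:b\leq a\leq1,\ a+db\geq2\}.$$
Its vertices are $(1,\frac1d)$, $(\frac2{d+1},\frac2{d+1})$ and $(1,1)$. The inequalities $b\leq a$ and $a+db\geq2$ are the counterparts of the two counting bounds of \cite{AAFM}.

\begin{theorem}\label{Thm:Profiles}
A function $\tau$ is the profile of some $K\in\K$ if and only if $\tau(d)=2$ and there is a nonempty closed set $S\subseteq\mathcal T$ such that
$$\tau(p)=\min_{(a,b)\in S}(a+bp)\qquad\text{for all }p\geq0.$$
\end{theorem}

The proof occupies the next three paragraphs. In this section, constants may depend on the body and on the exponents under consideration.

\paragraph{Necessity.}
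Let $K$ have profile $\tau$. Then $\tau(d)=2$, by Theorem \ref{Thm:Critical}. Let $A_j=\{2^{-j-1}<\eps_{1/n}\leq2^{-j}\}$ and $\omega_j=n^{-2}2^{jd}\nu(A_j)$. By \eqref{regular}, $A_j$ is empty unless $j=O(\ln n)$, and by Theorem \ref{Thm:Formula},
$$R_p(K,n)\asymp\sum_{j\geq0}\omega_j2^{-jp}.$$
Fix $p_0\geq0$. Let $j=j(n)$ be the index of the largest term for $p=p_0$, and write $\omega_j=n^{-a_n}$ and $2^{-j}=n^{-b_n}$. The sequence $(b_n)$ is bounded and $a_n+b_np_0\to\tau(p_0)$. Let $(a,b)$ be a limit point of $(a_n,b_n)$. Then $a+bp_0=\tau(p_0)$, and $a+bp\geq\tau(p)$ for all $p$.

Taking $p=d$ gives $a+db\geq2$. By \eqref{weak}, $\omega_j\lesssim2^{-j}$, so $b\leq a$. Since $A_j$ is nonempty, $U_{1/n}(2^{-j-1})\geq1/n$. Theorem \ref{Thm:Caps} gives $\Psi_{1/n}(2^{-j-1}/5)\gtrsim1/n$, so $G_{p_0}(1/n)\gtrsim2^{-jp_0}/n$. Hence $\tau(p_0)\leq1+bp_0$, that is, $a\leq1$. We may thus take for $S$ the set of all $(a,b)\in\mathcal T$ such that $a+bp\geq\tau(p)$ for all $p\geq0$.

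\paragraph{A family of convex bodies.}
Let $\mu$ be an even probability measure on $[-1,1]$ with atoms at $\pm1$. For $u,\xi\in\R$, define
$$g(u)=\frac12\int(|u-z|-|z|)\diff\mu(z),\qquad f(\xi)=\max_{|u|\leq1}(\xi u-g(u)),$$
and let
\begin{equation}\label{body}
K=\Big\{x\in\R^d:\sum_{i=1}^df(x_i)\leq2d\Big\}.
\end{equation}
The functions $f$ and $g$ are even, convex and $1$-Lipschitz, and they vanish at $0$. Moreover, $g''=\mu$, and $f(\xi)=|\xi|-g(1)$ for $|\xi|\geq1$. So $K$ is a convex body contained in $[-2d-1,2d+1]^d$.

For $|u|\leq1$, the function $\beta(\xi,u)=f(\xi)+g(u)-\xi u$ is nonnegative, convex and $2$-Lipschitz in $\xi$. It vanishes on the subdifferential $\partial g(u)\subseteq[-1,1]$, and $\beta(\xi,1)=0$ for $\xi\geq1$. For $0<t\leq1$, let
$$\lambda(u,t)=|\{\xi\in[-2,2]:\beta(\xi,u)\leq t\}|.$$
Note that $t\leq\lambda(u,t)\leq4$. We claim that, for $y=(u_1,\ldots,u_{d-1},1)$ with all $|u_i|\leq1$,
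\begin{equation}\label{product}
|C_K(y,t)|\asymp t\prod_{i=1}^{d-1}\lambda(u_i,t),\qquad0<t\leq1.
\end{equation}
Indeed,
$$h_K(y)-\langle x,y\rangle=\Big(2d-\sum_{i=1}^df(x_i)\Big)+\sum_{i=1}^d\beta(x_i,y_i),$$
because the two sides differ by a constant and both have minimum $0$ on $K$. In the cap, each $x_i$ with $i<d$ satisfies $\beta(x_i,u_i)\leq t$ and $|x_i|\leq2d+1$. These conditions define an interval that meets $[-1,1]$, so its length is $\lesssim\lambda(u_i,t)$. Given these coordinates, $x_d$ ranges over an interval of length at most $t$. This proves the upper bound. Conversely, take $x_i\in[-2,2]$ with $\beta(x_i,u_i)\leq t/d$ for $i<d$. The numbers $x_d>0$ such that $0\leq2d-\sum_if(x_i)\leq t/d$ form an interval of length $t/d$ in $[1,\infty)$, and all the resulting points are in the cap. Since $\lambda(u,t/d)\geq\lambda(u,t)/d$ by convexity, \eqref{product} follows.

Next, let $m(u,s)=\mu([u-s,u+s])$. For $|u|\leq1$ and $s,t\in(0,1]$,
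\begin{equation}\label{lambda}
\min\big(m(u,s),t/s\big)\leq\lambda(u,t)\lesssim m(u,s)+t/s.
\end{equation}
For the lower bound, fix $\xi_0\in\partial g(u)$. The union of the sets $\partial g(z)$, over $z\in[u-s,u+s]\cap[-1,1]$, is an interval of length $m(u,s)$ that contains $\xi_0$. For such $z$ and $\xi\in\partial g(z)$, we have $\beta(\xi,u)\leq(\xi-\xi_0)(z-u)\leq s|\xi-\xi_0|$, which gives the bound. The upper bound is trivial if $[u-s,u+s]$ contains one of the atoms $\pm1$. Otherwise, $\beta(\xi,u)\leq t$ implies $\pm\xi s\leq t+g(u\pm s)-g(u)$, and this confines $\xi$ to an interval of length at most $m(u,s)+2t/s$.

It remains to choose $\mu$. Prescribing the scaling of the moments of a measure is an inverse problem of multifractal analysis, see Barral \cite{Barral}. We give a direct construction of what we need. Let
$$\mathcal T'=\{(\gamma,I):I\geq0,\ I+2\gamma\geq1,\ I+\gamma\leq1\}.$$

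\begin{lemma}\label{Lem:Measure}
Let $\Sigma\subseteq\mathcal T'$ be a closed set that contains $(0,1)$ and meets the line $I=0$. Let $\gamma_0=\max\{\gamma:(\gamma,0)\in\Sigma\}$ and $\theta(q)=\min_\Sigma(I+q\gamma)$. One can choose $\mu$ so that, as $t\to0$:
\begin{enumerate}
\item[(i)] for each $q\leq2$, $\int_{-1}^1\lambda(u,t)^q\diff u\leq t^{\theta(q)-o(1)}$;
\item[(ii)] for each $(\gamma,I)$ in a dense subset of $\Sigma\cap\{\gamma\leq\gamma_0\}$, $\lambda(\cdot,t)\geq t^{\gamma+o(1)}$ on a set of measure $\gtrsim t^I$;
\item[(iii)] for each $(\gamma,I)$ in a dense subset of $\Sigma\cap\{\gamma\geq\gamma_0\}$, $\lambda(\cdot,t)\lesssim t^\gamma$ on a set of measure $\gtrsim t^I$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build one measure $\mu_1$ for (ii) and one measure $\mu_2$ for (iii). Let $c_k=2^{-\sqrt k}$.

For $(\gamma,I)\in\Sigma$ and $h\in(0,1]$, the \emph{comb} with parameters $(\gamma,I,h)$ is the measure with an atom of mass $h^\gamma$ at each point $(1+ih^{1-\gamma})/2$, for integers $0\leq i\leq h^{I+\gamma-1}$. It is supported in $[1/2,(1+h^I)/2]$, and its mass is at most $2h^{I+2\gamma-1}\leq2$. Take a dense sequence $(\gamma'_j,I'_j)_{j\geq1}$ in $\Sigma\cap\{\gamma\leq\gamma_0\}$. Let $\mu_1$ be the sum, over $1\leq j\leq k$, of $c_k$ times the comb with parameters $(\gamma'_j,I'_j,2^{-k})$.

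If $\gamma_0=1$, let $\mu_2=0$. Otherwise, $\gamma<1$ on $\Sigma$. Take a dense sequence $(\gamma_j,I_j)_{j\geq1}$ in $\Sigma\cap\{\gamma\geq\gamma_0\}$, put $I_0=0$, and set
$$\eta_j=\frac{\gamma_j}{1-\gamma_j},\qquad\iota_j=\frac{I_j}{1-\gamma_j},\qquad j\geq0.$$
Then $\eta_j\geq\eta_0\geq1$ and $0\leq\iota_j\leq1$. For $1\leq j\leq i$, choose a family $\mathcal F_{i,j}$ of $\lceil2^{i(1-\iota_j)-1}\rceil$ dyadic intervals of length $2^{-i}$ in $[0,1/2]$. Their total length is within a factor $2$ of $2^{-i\iota_j}$. For a dyadic interval $Q\subseteq[0,1]$, let $\pi(Q)$ be the minimum of $2^{-i(\eta_j-\eta_0)}$ over the pairs $(i,j)$ such that $Q$ is contained in a member of $\mathcal F_{i,j}$, with $\pi(Q)=1$ if there is no such pair. For each $k\geq0$, the measure $\mu_2$ has an atom of mass $c_k2^{-k\eta_0}\pi(Q)$ at the midpoint of each dyadic interval $Q\subseteq[0,1]$ of length $2^{-k}$.

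Both measures are finite. We obtain $\mu$ by adding a unit mass at $1$ to $\mu_1+\mu_2$, symmetrizing and normalizing.

\emph{Proof of (ii).} Let $(\gamma,I)=(\gamma'_j,I'_j)$ and $h=2^{-k}\leq t<2h$, with $k\geq j$. Each $u\in[1/2,(1+h^I)/2]$ is within $s=h^{1-\gamma}$ of an atom of the corresponding comb. By \eqref{lambda}, $\lambda(u,t)\gtrsim c_kh^\gamma=t^{\gamma+o(1)}$.

\emph{Proof of (iii).} If $\gamma_0=1$, the only point to consider is $(1,0)$. Then $\mu$ vanishes on $(-1/2,1/2)$, so \eqref{lambda} gives $\lambda(u,t)\lesssim t$ for $|u|\leq1/8$. Otherwise, fix $j\geq1$ and take $i\geq j$ with $2^{-i}\asymp t^{1-\gamma_j}$. The atoms in the interior of an interval $Q\in\mathcal F_{i,j}$ are the midpoints of its dyadic subintervals. Their total $\mu_2$-mass is at most
$$2^{-i(\eta_j-\eta_0)}\sum_{k\geq i}2^{k-i}c_k2^{-k\eta_0}\lesssim2^{-i\eta_j}.$$
For $u$ in the middle half of $Q$, \eqref{lambda} with $s=2^{-i}/5$ gives $\lambda(u,t)\lesssim t^{\gamma_j}$. These points $u$ form a set of measure $\asymp2^{-i\iota_j}\asymp t^{I_j}$.

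\emph{Proof of (i).} Write $\theta=\theta(q)$ and $r=q-\theta$. By definition of $\theta$,
\begin{equation}\label{exponents}
I+r\gamma\geq\theta(1-\gamma)\qquad\text{for all }(\gamma,I)\in\Sigma.
\end{equation}

First let $0<q\leq2$. On $\mathcal T'$, we have $I+q\gamma\geq\frac q2(I+2\gamma)\geq q/2$. Since $\Sigma$ contains $(0,1)$ and $(\gamma_0,0)$, we get $q/2\leq\theta\leq\min(1,q)$, and so $0\leq r\leq\theta\leq1$. Let $r'=r$ if $r>0$, and let $r'\in(0,\theta]$ be arbitrarily small if $r=0$. Consider a comb with parameters $(\gamma,I,h)$, let $\tilde m(u,s)$ be the mass it gives to $[u-s,u+s]$, and put $s_h=h^{1-\gamma}$. Bounding the maximum of $\tilde m(\cdot,s)$ and the measure of its support gives, with absolute constants,
$$\int\tilde m(u,s)^{r'}\diff u\lesssim\begin{cases}(s/s_h)\,h^{I+r'\gamma}&\text{if }s\leq s_h,\\(s/s_h)^{r'}h^{I+r'\gamma}&\text{if }s_h\leq s\leq h^I,\\ s&\text{if }h^I\leq s\leq1.\end{cases}$$
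By \eqref{exponents}, $h^{I+r'\gamma}\leq s_h^\theta$. As $r'\leq\theta\leq1$, each of the three expressions is at most $s^\theta$. The atoms of $\mu_2$ at level $k$ have spacing $2^{-k}$ and masses at most $c_k2^{-k\eta_0}$. After division by $c_k$, they obey the same estimate, with $(\gamma,I)=(\gamma_0,0)$ and $s_h=2^{-k}$. The atom at $1$ contributes $O(s)$. Since $z\mapsto z^{r'}$ is subadditive and $\sum_k(k+1)c_k^{r'}<\infty$, we obtain $\int m(u,s)^{r'}\diff u\lesssim s^\theta$.

By \eqref{lambda}, there is a constant $C\geq1$ such that, for $l\geq t$, $\lambda(u,t)>Cl$ implies $m(u,t/l)>l$. This occurs on a set of measure $\lesssim l^{-r'}(t/l)^\theta$. Summing over the dyadic numbers $l\in[t,4]$,
$$\int_{-1}^1\lambda(u,t)^q\diff u\lesssim t^q+t^\theta\sum_ll^{r-r'}\lesssim t^{\theta-(r'-r)}\ln(1/t),$$
which proves (i) in this case.

Now let $q\leq0$, so that $q\leq\theta\leq0$ and $r\leq0$. If $\gamma_0=1$, then $\theta=q$, and (i) follows from $\lambda(u,t)\geq t$. Otherwise, we bound $m(u,2^{-k})$ from below by the mass at the midpoint of the dyadic interval of length $2^{-k}$ that contains $u$. This gives
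$$\int_{-1}^1m(u,2^{-k})^r\diff u\lesssim c_k^r\Big(2^{-kr\eta_0}+\sum_{1\leq j\leq i\leq k}2^{-(k-i)r\eta_0-i(\iota_j+r\eta_j)}\Big)\lesssim(k+1)^2c_k^r2^{-k\theta},$$
since $\iota_j+r\eta_j\geq\theta$ for all $j\geq0$, by \eqref{exponents}. Thus $\int_{-1}^1m(u,s)^r\diff u\leq t^{-o(1)}s^\theta$, uniformly in $s\in[t,1]$. By \eqref{lambda}, for $l\geq t$, $\lambda(u,t)<l$ implies $m(u,t/l)<l$. This occurs on a set of measure at most $t^{-o(1)}l^{-r}(t/l)^\theta=l^{-q}t^{\theta-o(1)}$. Summing over the dyadic numbers $l\in[t,8]$ completes the proof.
\end{proof}

\paragraph{Sufficiency.}
Let $S$ and $\tau$ be as in Theorem \ref{Thm:Profiles}. We add $(1,1)$ to $S$, which does not change $\tau$. The relations
$$\frac1b=1+(d-1)\gamma,\qquad\frac{a+db-2}b=(d-1)I$$
define a homeomorphism from $\mathcal T$ onto $\mathcal T'$, under which
\begin{equation}\label{change}
\frac{a+bp-2+q}b=p-d+q+(d-1)(I+q\gamma).
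\end{equation}
The image $\Sigma$ of $S$ contains $(0,1)$, and it meets the line $I=0$ because $\tau(d)=2$. Take $\mu$ from Lemma \ref{Lem:Measure} and define $K$ by \eqref{body}. This body is invariant under permutations and sign changes of the coordinates. So, with $v=1/n$, Theorem \ref{Thm:Formula} reads
\begin{equation}\label{chart}
R_p(K,n)\asymp v^2\int_{[-1,1]^{d-1}}\eps_v(u,1)^{p-d}\diff u.
\end{equation}
Fix $p\geq0$ and let $q=2-\tau(p)\leq2$. The minimum of \eqref{change} over $S$ is zero. Hence
$$p-d+q+(d-1)\theta(q)=0,$$
and the minima that define $\tau(p)$ and $\theta(q)$ are attained at corresponding points.

For each $u$, let $t$ be a dyadic number with $t\asymp\eps_v(u,1)$. By \eqref{regular}, $t$ takes $O(\ln n)$ values, all with $v\lesssim t\lesssim v^{1/d}$. By \eqref{caps} and \eqref{product}, $v\asymp t\prod_i\lambda(u_i,t)$. Therefore, by (i),
$$R_p(K,n)\lesssim v^{2-q}\sum_tt^{p-d+q}\Big(\int_{-1}^1\lambda(z,t)^q\diff z\Big)^{d-1}\leq v^{\tau(p)-o(1)}.$$

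For the lower bound, first let $p\leq d$. Then $q\geq0$, so $\theta(q)$ is attained at a point with $\gamma\leq\gamma_0$. Take $(\gamma,I)$ as in (ii), let $(a,b)$ be the corresponding point of $S$, and let $t=v^b$. By \eqref{product}, $|C_K((u,1),t)|\geq v^{1+o(1)}$ on a set of $u$ of measure $\gtrsim t^{(d-1)I}$. On this set, $\eps_v(u,1)\leq t^{1-o(1)}$ by \eqref{regular}. So \eqref{chart} gives
$$R_p(K,n)\geq v^2t^{p-d+(d-1)I+o(1)}=v^{a+bp+o(1)}.$$
By density, $a+bp$ can be taken arbitrarily close to $\tau(p)$. If $p\geq d$, then $q\leq0$ and $\theta(q)$ is attained at a point with $\gamma\geq\gamma_0$. The same argument applies with (iii), which gives $|C_K((u,1),t)|\lesssim v$ and hence $\eps_v(u,1)\gtrsim t$. This proves Theorem \ref{Thm:Profiles}.\qed

\medskip

We end by returning to the two metrics compared in \cite{Brunel}. At the level of exponents, Corollary \ref{Cor:Uncertainty} is the only constraint that links them.

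\begin{corollary}
There exists $K\in\K$ such that $\E[|K\setminus\hat K_n|]=n^{-a+o(1)}$ and $\E[\dH(K,\hat K_n)]=n^{-b+o(1)}$ if and only if
$$a\geq\frac2{d+1},\qquad b\geq\frac1d,\qquad a+db\leq2.$$
\end{corollary}

\begin{proof}
Let $\Delta=\max_{x\in K}\rho_K(x,\hat K_n)\leq1$, which is of the order of $\dH(K,\hat K_n)$. If the maximum is attained at $x$, then $\rho_K(\cdot,\hat K_n)\geq\Delta/2$ on $x+\frac\Delta2(K-x)$, so $\N_p\geq(\Delta/2)^{p+d}$. On the other hand, for each $y$, \eqref{beta} shows that $\Delta\geq\eps_{1/(2n)}(y)$ with probability at least $1/2$. By \eqref{regular}, Theorem \ref{Thm:Formula} and Jensen's inequality, for all $p>d$,
\begin{equation}\label{hausdorff}
\big(n^2R_p(K,n)\big)^{\frac1{p-d}}\lesssim\max_y\eps_{1/n}(y)\lesssim\E[\Delta]\leq2R_p(K,n)^{\frac1{p+d}}.
\end{equation}
The first two conditions are necessary by Corollary \ref{Cor:Reversal} and \eqref{hausdorff}, and the third by Corollary \ref{Cor:Uncertainty}.

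Conversely, under these conditions, the points $(a,(2-a)/d)$ and $(2-db,b)$ belong to $\mathcal T$, and both of the associated affine functions equal $2$ at $p=d$. By Theorem \ref{Thm:Profiles}, their minimum $\tau$ is the profile of a body $K$. We have $\tau(0)=a$ and $\tau(p)/p\to b$. Letting $p\to\infty$ in \eqref{hausdorff} gives $\E[\Delta]=n^{-b+o(1)}$.
\end{proof}

\end{document}
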